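# A sampling theorem for Granger causality in continuous-time neurophysiological processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular subsampling of a continuous-time process can create Granger causality where there is none, and can make true causality exponentially hard to detect. We ask how much of this damage is forced by the sampling *rate*, and how much by the way the samples are taken. We work with Gaussian continuous-time autoregressions with arbitrary distributed lags.

At every rate, however low, there is a linear sampler which preserves both the presence and the absence of Granger causality and has no detectability "black spots". Up to trivial modifications, these are the only stationarity-preserving linear samplers which never create spurious causality. We then study, for bivariate processes, the best Type II error exponent attainable by any linear sampling of the two channels at rate $r$, followed by any test. If the power spectrum of the target is known, the exponent is exactly

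$$\frac12\inf_{\beta\ \mathrm{causal}}\ \sup_{|E|\le r}\int_E|\varphi-\beta|^2\,d\lambda,$$

where $\varphi$ is the whitened regression of source on target and $E$ ranges over sets of frequencies. If that spectrum is unknown, the formula holds up to a factor which tends to one for weak causality, uniformly in the rate and the process. At low rates the exponent is linear in $r$. No finite rate is lossless, and strictly band-limited sampling has exponent zero.

## 1 Introduction

Neural signals evolve in continuous time, but Granger causality (GC; Granger, 1969; Geweke, 1982) is computed from finitely many numbers extracted from them. When these numbers are regularly spaced point values, two things may go wrong:

1. *Spurious causality* may appear in the samples (Sims, 1971; Comte and Renault, 1996; Solo, 2016; Anderson et al., 2019).
2. True causality may become *undetectable* (Zhou et al., 2014; Barnett and Seth, 2017).

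Barnett and Seth (2017) studied the second problem for continuous-time vector autoregressive (CTVAR) processes with distributed lags. In an exactly solved example they found that subsampled GC decays exponentially once the sample interval exceeds the causal delay. At shorter intervals they found black spots, where detection almost fails. They conjectured that both effects are general.

These studies take the sampler as given, so they do not say what a recording at a given rate could reveal in principle. Butler et al. (2026) raise this issue when they ask for a causal counterpart of the Nyquist theorem. Here we answer it for linear samplers and CTVAR processes.

### 1.1 Contributions of this study

Our main result, Theorem 3, gives the optimal detectability of a causal connection as a function of sampling rate. The optimisation covers regular and irregular sampling, analogue prefilters, filter banks and time-varying linear measurements. The null hypothesis is non-causality of the underlying *continuous-time* process, with no parametric restriction on its lags.

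Theorems 1 and 2 address the complementary problem of sampling so that ordinary discrete-time GC gives the right answer. They identify the samplers which do so, and show that there are no others.

### 1.2 Organisation

Section 2 reviews CTVAR processes. Section 3 treats spurious causality and Section 4 detectability. In Section 5 we apply the results to the minimal CTVAR of Barnett and Seth. Section 6 is a discussion, and the proofs are in the Appendices.

### 1.3 Notation and conventions

We write $\lambda$ for ordinary frequency and put $\omega=2\pi\lambda$. Unmarked integrals, and norms of spectral quantities, refer to $d\lambda$ on $\mathbb R$. The transform $\hat k(\zeta)=\int k(t)e^{-\zeta t}dt$ is evaluated at $\zeta=i\omega$ unless another argument is shown. $M_f$ is the convolution operator with frequency response $f$. $H^q$ denotes a Hardy space of the right half-plane; see Garnett (1981) for the standard facts used below. For $p>0$,

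$$\gamma_p=\frac p{p+\zeta},\qquad \Pi_p=\frac{2p}{p^2+\omega^2}.$$

Thus $\Pi_p$ is the Poisson kernel at $p$, and $\int\Pi_p=1$.

Let $\mathcal B$ be the algebra of functions $c+\hat k$, where $c$ is real and $k$ is real, integrable and of bounded variation. Its elements are continuous on $\mathbb R\cup\{\infty\}$ and have even modulus. The *causal* subalgebra $\mathcal B_+$ consists of those with $k(t)=0$ for $t<0$. For matrices, membership is entrywise and $|\cdot|$ is the determinant. Logarithms are natural.

## 2 CTVAR processes and Granger causality

A CTVAR is the stationary, zero-mean Gaussian solution of

$$dU(t)=\int_{[0,\infty)}A(du)\,U(t-u)\,dt+dW(t).$$

Here $A$ is a finite real matrix measure, and $W$ is a Wiener process with positive-definite intensity $\Sigma$. We require $\Phi(\zeta)=\zeta I-\hat A(\zeta)$ to be invertible on $\operatorname{Re}\zeta\ge0$. The moving-average kernel $B$ has transform $\Psi=\Phi^{-1}$, and the cross-power spectral density is $S=\Psi\Sigma\Psi^*$.

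It is convenient to work with $d\xi=dU+U\,dt$, which has spectral density $\tilde S=(1+\omega^2)S$. The linear functionals of a channel are the variables $\xi(v)=\int v\,d\xi$ with $v\in L^2(\mathbb R)$. Since $U(t)=\int_{-\infty}^te^{u-t}d\xi(u)$, those available from a recording on $[0,T]$ correspond to

$$v\in\mathcal H_T=L^2[0,T]\oplus\mathbb R\,e^u1_{u<0}.$$

Split $U$ into a target $X$ and a source $Y$. Primes refer to the reduced model for $X$ alone. The prediction error at horizon $h$ is $\mathcal E(h)=\int_0^hB\Sigma B^{\mathsf T}du$. Barnett and Seth define finite-horizon GC and the GC rate by

$$F(h)=\log\frac{|\mathcal E'(h)|}{|\mathcal E_{xx}(h)|},\qquad R=\lim_{h\to0}\frac{F(h)}h.$$

Non-causality, written $Y\not\to X$, means that $\Psi_{xy}\equiv0$.

**Lemma 1.**

(a) *A zero-mean stationary Gaussian process is a CTVAR if and only if $\tilde S$ belongs to $\mathcal B$ and is positive-definite on $\mathbb R\cup\{\infty\}$. In that case $(1+\zeta)\Psi$ is invertible in $\mathcal B_+$. In particular, every subprocess of a CTVAR is a CTVAR.*

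(b) *$Y\not\to X$ if and only if $S_{yx}S_{xx}^{-1}\in\mathcal B_+$.*

Part (b) is the criterion of Sims (1972). Both parts are proved in Appendix A.

## 3 Sampling without spurious causality

### 3.1 Laguerre sampling

Regular sampling at interval $\Delta$ reads the outputs, at time $0$, of the filters $z^{-k}$ with $z=e^{-\Delta\zeta}$. Replace this delay by the all-pass filter

$$z=\frac{p-\zeta}{p+\zeta},\qquad p=\frac2\Delta,\tag{1}$$

and let $U_k$ be the output at time $0$ of $z^{-k}$ applied to $U$. Then $U_0,U_{-1},U_{-2},\dots$ are the taps of a chain of identical all-pass sections, read at the end of the recording. The construction is classical (Section 6.1).

We call this *Laguerre sampling*, and write $F^L(\Delta)$ for the ordinary one-step GC from $(Y_k)$ to $(X_k)$. In the next theorem $X$ and $Y$ may be vectors.

**Theorem 1.** *For every CTVAR and all $\Delta,\Delta'>0$:*

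(a) *The sequence $(U_k)$ is stationary, and*

$$F^L(\Delta)=\log\frac{|\Psi'(p)\Sigma'\Psi'(p)^{\mathsf T}|}{\big|[\Psi(p)\Sigma\Psi(p)^{\mathsf T}]_{xx}\big|}.\tag{2}$$

(b) *$F^L(\Delta)=0$ if and only if $Y\not\to X$.*

(c) *$F^L(\Delta)/\Delta\to R$ as $\Delta\to0$.*

(d) *We have*

$$1-e^{-F^L(\Delta)}\ \ge\ \min\Big(\frac\Delta{\Delta'},\frac{\Delta'}\Delta\Big)\Big(1-e^{-F^L(\Delta')}\Big).$$

(e) *For each $\varepsilon>0$, a recording of duration $(1+\varepsilon)N\Delta$ determines $U_0,\dots,U_{1-N}$ up to a mean-square error exponentially small in $N$.*

By (e), the sampler yields $1/\Delta$ samples per unit time, asymptotically. By (d), doubling or halving the interval can at most halve $1-e^{-F^L}$, whatever the delays in the system. This excludes both black spots and exponential decay. The proof is in Appendix B.

### 3.2 Uniqueness

Consider any real functions $v_k\in L^2(\mathbb R)$, $k\in\mathbb Z$, and the samples $x_k=\xi_x(v_k)$, $y_k=\xi_y(v_k)$. Let $\phi_k=\overline{\hat v_k}$ be their frequency responses. We call the scheme *admissible* if, for every bivariate CTVAR, $(x_k,y_k)$ is stationary and $(x_k)$ is non-zero and purely nondeterministic. Discrete-time GC analysis presupposes these properties.

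**Theorem 2.** *An admissible scheme preserves non-causality for all bivariate CTVARs if and only if $\phi_k=\phi_0\,(\pm z)^{-k}$, with $z$ given by (1) for some $\Delta>0$.*

The only freedoms are thus a common prefilter and an alternation of signs, and neither changes GC. In particular, for every interval and every admissible prefilter, regular sampling creates spurious causality in some bivariate CTVAR. The proof is in Appendix C.

## 4 Detectability at a given sampling rate

From here on $X$ and $Y$ are scalar, and $P$ is the law of a CTVAR in which $Y$ causes $X$. Feedback and correlated residuals are allowed.

### 4.1 Samplers, tests and error exponents

A *sampler of rate $r$* specifies, for each duration $T$, at most $rT$ functions $v\in\mathcal H_T$ for each channel, and records the corresponding values $\xi(v)$. The two channels may use different functions.

A *test* decides from these samples whether to declare causality. Fix $0<\alpha<1$. The test is *valid* for a class of null processes if, under each of them, the probability of declaring causality has limit superior at most $\alpha$ as $T\to\infty$.

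Following Barnett and Seth, we measure detectability by the Type II error probability $P_{II}$ under $P$. We consider its exponent,

$$\liminf_{T\to\infty}\ -\frac1T\log P_{II}.$$

Let $\mathcal D(r)$ be the supremum of this exponent over all samplers of rate $r$ and all tests valid for every CTVAR with $Y\not\to X$. Let $\mathcal D_0(r)$ be the same supremum when the target spectrum is known, so that validity is required only for nulls with the same $S_{xx}$ as $P$. Clearly $\mathcal D\le\mathcal D_0$.

### 4.2 The sampling theorem

By Lemma 1 there are $h_x,h_y$, invertible in $\mathcal B_+$ and positive at infinity, such that

$$|h_x|^2=\tilde S_{xx},\qquad |h_y|^2=\tilde S_{yy}-|\tilde S_{yx}|^2/\tilde S_{xx}.$$

Define

$$\varphi=\frac{S_{yx}}{S_{xx}}\,\frac{h_x}{h_y}\in\mathcal B.\tag{3}$$

The whitened target is then a white noise $N_x$, and the correspondingly filtered source is $M_\varphi N_x+N_y$, with $N_y$ an independent white noise. Non-causality corresponds to $\varphi\in\mathcal B_+$. Put

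$$\mathcal I(r)=\inf_{\beta\in\mathcal B_+}\ \sup_{|E|\le r}\int_E|\varphi-\beta|^2,\qquad s=\inf_{\beta\in\mathcal B_+}\|\varphi-\beta\|_\infty,\tag{4}$$

where $|E|$ is the Lebesgue measure of a set of frequencies. The dimensionless number $s$ measures causal strength (Section 4.3).

**Theorem 3.** *For every such $P$ and every $r>0$:*

(a) *With known target spectrum,*

$$\mathcal D_0(r)=\tfrac12\,\mathcal I(r).$$

*This value cannot be exceeded even if $X$ is observed in full.*

(b) *With unknown target spectrum, and for an absolute constant $C$,*

$$\frac{\tfrac12\,\mathcal I(r)}{1+C\max(\sqrt s,s^2)}\ \le\ \mathcal D(r)\ \le\ \tfrac12\,\mathcal I(r).$$

(c) *For every $\Delta\le1/r$, we have $\mathcal D(r)\ge\tfrac12\,r\,F^L(\Delta)>0$.*

Part (b) shows that ignorance of the target spectrum costs nothing, to leading order, for weak connections. Part (c) is the more useful lower bound for strong ones. The proof occupies Appendices E–G.

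### 4.3 Slow and fast sampling

Let $\mathcal W_r$ be the set of even measurable functions $w$ with $0\le w\le1$ and $\int w\le r$. We call these *allocations*. Let $\varphi_-$ be the transform of the part of the kernel of $\varphi$ lying in $t<0$.

**Proposition 1.**

(a) *$\mathcal I$ is concave and non-decreasing, and*

$$\mathcal I(r)=\max_{w\in\mathcal W_r}\ \inf_{\beta\in\mathcal B_+}\int w\,|\varphi-\beta|^2.\tag{5}$$

(b) *$\mathcal I(r)\le s^2r$, and $\mathcal I(r)/r\to s^2$ as $r\to0$. Moreover $s^2=\varrho^2/(1-\varrho^2)$, where $\varrho$ is the maximal partial correlation between the past of $Y$ and the future of $X$, given the past of $X$.*

(c) *$\mathcal I(r)\to\|\varphi_-\|_2^2$ as $r\to\infty$, and no finite $r$ attains this limit. Moreover*

$$R\le\|\varphi_-\|_2^2\le(1+s^2)R.$$

Fast sampling is therefore governed by the GC rate, and slow sampling by a canonical correlation. The proof is in Appendix D.

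### 4.4 Optimal samplers and band limitation

An allocation $w$ describes a sampler which observes frequency $\lambda$ for a fraction $w(\lambda)$ of the recording. Divide $[0,T]$ into $n=\lceil\sqrt T\rceil$ windows of length $T'=T/n$. Let $w_j$ be the mean of $w$ over the interval of length $1/T'$ centred at $\lambda_j=j/T'$. Record the Fourier coefficients of $d\xi_x$ and $d\xi_y$ at $\lambda_j$ in the first $\lfloor nw_j\rfloor$ windows.

The coefficients at $\pm\lambda_j$ are conjugate, so this *Fourier sampler* takes $\sum_j\lfloor nw_j\rfloor\le rT$ real samples per channel.

**Proposition 2.** *For the Fourier sampler with allocation $w$, the supremum of the exponent over valid tests is*

$$\frac12\inf_{\beta\in\mathcal B_+}\int w\,|\varphi-\beta|^2\qquad\text{or}\qquad\frac12\inf_{\beta\in\mathcal B_+}\int w\log\big(1+|\varphi-\beta|^2\big),\tag{6}$$

*according as the target spectrum is known or unknown. Both quantities vanish if $\int\log w/(1+\lambda^2)=-\infty$.*

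A maximiser in (5) thus gives an optimal sampler for Theorem 3(a).

The last assertion has a striking consequence. A sampler which keeps a fixed band and discards everything else has exponent zero, however wide the band. Within a band, any process can be imitated arbitrarily well by a non-causal one. An optimal allocation must give some weight to almost every frequency.

## 5 Sampling analysis for the minimal CTVAR with finite causal delay

The minimal CTVAR of Barnett and Seth, with uncorrelated unit residuals, is

$$dX(t)=[-aX(t)+cY(t-\tau)]\,dt+dW_x(t),\qquad dY(t)=-bY(t)\,dt+dW_y(t).$$

Take $a,b,c>0$ and put $k=\sqrt{b^2+c^2}$. Their reference parameters are $1/a=5$, $1/b=6$, $1/c=8$ and $\tau=30$, all in milliseconds.

### 5.1 Laguerre sampling

The reduced model has $\Psi'=(k+\zeta)/[(a+\zeta)(b+\zeta)]$ and $\Sigma'=1$. Equation (2) gives

$$F^L(\Delta)=\log\frac{(k+2/\Delta)^2}{(b+2/\Delta)^2+c^2e^{-4\tau/\Delta}}\ \sim\ \frac{4(k-b+c^2\tau)}{k^2\Delta}\quad(\Delta\to\infty).$$

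For the reference parameters:

| $\Delta$ (ms) | 5 | 20 | 45 | 100 | 1000 |
|---|---|---|---|---|---|
| $F^L(\Delta)$ | 0.142 | 0.290 | 0.336 | 0.276 | 0.045 |

Under regular sampling the same process has a black spot between 15 and 30 ms, and its GC decays exponentially at intervals beyond the delay.

### 5.2 Optimal detectability

Let $\nu>0$ be the unique solution of

$$\nu\tau+\arctan(\nu/b)+2\arctan(\nu/k)=\pi,\tag{7}$$

and put

$$\mu=\sqrt{b^2+\nu^2},\qquad\vartheta=e^{-\tau\zeta}\,\frac{k-\zeta}{k+\zeta},\qquad q=\frac{b+\zeta+\mu\vartheta}{\zeta^2+\nu^2}.$$

We show in Appendix H that

$$\mathcal D_0(r)=\frac{c^2\,r}{2(b^2+\nu^2)}\qquad\text{for}\quad r\le r_0=\frac{\|q\|_2^2}{\|q\|_\infty^2}.\tag{8}$$

An optimal allocation is $w=r|q|^2/\|q\|_2^2$.

For the reference parameters, $r_0\approx29$ Hz and $\mathcal D_0(r)\approx0.239\,r$. Theorem 3(c) with $\Delta=45$ ms gives $\mathcal D(r)\ge0.168\,r$ for $r\le22$ Hz. However slow the sampling, each suitably chosen pair of samples reduces the Type II error by a fixed factor, asymptotically.

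## 6 Discussion

### 6.1 Relationship to previous work

The CTVAR framework, the finite-horizon measure and the minimal example are those of Barnett and Seth (2017), who build on Comte and Renault (1996). Sims (1971) showed that sampling can turn a one-sided lag distribution into a two-sided one. Solo (2016) and Anderson et al. (2019) analyse the effects of subsampling and filtering in discrete time. Theorem 2 classifies all admissible schemes. It also shows that bivariate CTVARs are not exempt from spurious causality, as Barnett and Seth had tentatively suggested.

The substitution (1) is a standard device in prediction theory (Doob, 1953) and signal processing (Steiglitz, 1965). Oppenheim and Johnson (1972) study convolution-preserving discrete representations and their all-pass realisations. Theorem 1(a) and (b) are direct applications of this classical correspondence. Duggento et al. (2019) use Laguerre functions in GC analysis for a different purpose, namely to parametrise long lags in data already sampled.

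Optimisation over samplers of a given rate has been carried out for channel capacity (Chen et al., 2014) and for signal distortion (Kipnis et al., 2016). In those problems it is optimal to select a best set of frequencies. For GC the null hypothesis couples all frequencies through analyticity, and by Proposition 2 such a selection has exponent zero.

Several of our tools are borrowed. The link between Hankel operators and canonical correlations is classical (Jewell and Bloomfield, 1983). Appendices E and F combine the usual proof of Stein's lemma with Toeplitz approximation (Grenander and Szegő, 1958). Appendix G uses stopped holomorphic martingales (Varopoulos, 1980) and truncation by outer functions (as in Bourgain, 1984). Appendix H follows the pattern of $H^\infty$ calculations for delay systems (Foias et al., 1986).

### 6.2 Implications for causal inference from neurophysiological recordings

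A low data rate need not bring spurious causality, black spots or exponential loss of detectability. The usual remedy for aliasing is, however, poorly suited to causal analysis. No common prefilter makes regular sampling safe, and strict band limitation destroys the error exponent.

Our samplers act on a whole recording, and need access to the signal before its rate is reduced. They are therefore relevant to acquisition and compression in electrophysiology. They cannot repair data that were acquired slowly in the first place, such as existing fMRI series.

### 6.3 Limitations and future research directions

1. Theorem 3 concerns scalar Gaussian pairs, with non-adaptive linear sampling of each channel. Conditional GC and measurement noise are not treated.
2. For unknown target spectrum we do not determine $\mathcal D(r)$ exactly. The proof gives $C=3140$, which we have not tried to optimise.
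3. As in Stein's lemma, the optimal sampler and test are tuned to $P$, and validity is asymptotic under each fixed null. Laguerre sampling needs no tuning.

### 6.4 Summary

Every positive sampling rate suffices to preserve the presence or absence of Granger causality, and essentially one family of admissible samplers does so. No finite rate preserves all the evidence for a causal connection. The amount that can be retained at rate $r$ is described by (4).

## Appendix A. Spectral characterisation of CTVAR processes

Suppose that $(I+\hat k)(I+\hat l)=I$, with $k,l$ integrable and $k$ of bounded variation. Then $l=-k-k*l$ also has bounded variation. The Wiener and Paley–Wiener inversion theorems therefore hold within $\mathcal B$ and $\mathcal B_+$. That is, an element is invertible if its determinant has no zero on the axis, respectively the closed half-plane, including infinity.

For a CTVAR, $\Phi/(1+\zeta)=I-(I+\hat A)/(1+\zeta)$ lies in $\mathcal B_+$ and is invertible there. This proves necessity in Lemma 1(a).

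Conversely, let $\tilde S=\Sigma+\hat k$ be as stated. By Gohberg and Krein (1958), a positive-definite function of this form factors uniquely as $\tilde\Psi\Sigma\tilde\Psi^*$, where $\tilde\Psi^{\pm1}-I$ are transforms of integrable kernels supported on $t\ge0$. By uniqueness these kernels are real.

Write $(\tilde\Psi^*)^{-1}=I+\hat l$, with $l$ supported on $t\le0$. The kernel of $\tilde\Psi\Sigma=\tilde S(I+\hat l)$ equals $k+k*l$ on $t>0$, so it has bounded variation. Hence $\tilde\Psi^{\pm1}\in\mathcal B_+$. The derivative of a function of bounded variation is a finite measure, so $(1+\zeta)\tilde\Psi^{-1}=\zeta I-\hat A$ for a finite measure $A$ on $[0,\infty)$. This proves (a).

For (b), let $L$ be the lower-triangular Cholesky factor of $\Sigma$, and put $g=S_{yx}S_{xx}^{-1}$. If $\Psi_{xy}=0$, then $g=(\tilde\Psi L)_{yx}[(\tilde\Psi L)_{xx}]^{-1}\in\mathcal B_+$.

Conversely, suppose $g\in\mathcal B_+$. Let $h_x,h_y$ be invertible causal factors of $\tilde S_{xx}$ and of its Schur complement. Then $\begin{pmatrix}h_x&0\\gh_x&h_y\end{pmatrix}$ is an invertible causal factor of $\tilde S$. Normalising it at infinity gives $\tilde\Psi$, which is therefore block lower-triangular. ∎

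## Appendix B. Granger causality under Laguerre sampling

**(a)** We have $\operatorname{cov}(U_j,U_k)=\int z^{k-j}S$. The map (1) takes the half-plane to the disc, $p$ to $0$, and $\Pi_p\,d\lambda$ to normalised arc length. So $(U_k)$ is stationary with spectral density

$$S/\Pi_p=\frac1{2p}\,[(p+\zeta)\Psi]\,\Sigma\,[(p+\zeta)\Psi]^*.$$

The factor $(p+\zeta)\Psi$ and its inverse are bounded and analytic in $z$. Evaluating at $z=0$ gives the innovation covariance $2p\,\Psi(p)\Sigma\Psi(p)^{\mathsf T}$. The same argument applies to $X$ alone, and (2) follows.

**(b)** With $L$ as in Appendix A, put

$$\Theta=\Sigma'^{-1/2}\,\Psi'^{-1}[\Psi L]_{x\cdot}\in\mathcal B_+,$$

where the subscript selects the rows belonging to $X$. Then $\Theta\Theta^*=I$ on the axis. By the Poisson formula and (2),

$$K_p:=\int\Pi_p\,(\Theta-\Theta(p))(\Theta-\Theta(p))^*=I-\Theta(p)\Theta(p)^{\mathsf T},\qquad e^{-F^L(\Delta)}=|I-K_p|.\tag{9}$$

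Thus $F^L(\Delta)=0$ exactly when $\Theta$ is constant. The $y$-columns of $\Theta$ are $\Sigma'^{-1/2}\Psi'^{-1}\Psi_{xy}L_{yy}$, and they vanish at infinity. Constancy therefore forces $\Psi_{xy}=0$. Conversely, $\Psi_{xy}=0$ gives $\Psi'=\Psi_{xx}$, and then $\Theta$ is constant.

**(c)** Put $A_0=A(\{0\})$ and $D=\frac12(A_0\Sigma+\Sigma A_0^{\mathsf T})$. We have $B(u)=I+uA_0+o(u)$ and $p\Psi(p)=I+A_0/p+o(1/p)$. Hence both $\mathcal E(\Delta)/\Delta$ and $p^2\Psi(p)\Sigma\Psi(p)^{\mathsf T}$ equal $\Sigma+\Delta D+o(\Delta)$. The same holds for the reduced model, where $\Sigma'=\Sigma_{xx}$. So $R$ exists and $F^L(\Delta)=F(\Delta)+o(\Delta)$.

**(d)** Let $p'=2/\Delta'$ and $t=\min(p/p',p'/p)$. Then $\Pi_p\ge t\,\Pi_{p'}$. A second moment is smallest about the mean, so (9) gives $K_p\ge tK_{p'}$. The eigenvalues of $K_{p'}$ lie in $[0,1)$, so $u\mapsto|I-uK_{p'}|$ is convex on $[0,1]$. Therefore

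$$|I-K_p|\le|I-tK_{p'}|\le1-t+t\,|I-K_{p'}|,$$

which is (d).

**(e)** The sample $U_{-j}$ is obtained from $d\xi$ by the causal kernel $k_j$ with transform $z^j/(1+\zeta)$. For $0<\eta<\min(1,p)$, Plancherel's theorem on the line $\operatorname{Re}\zeta=-\eta$ gives

$$\int_T^\infty k_j(t)^2dt\le\frac{e^{-2\eta T}}{2(1-\eta)}\Big(\frac{p+\eta}{p-\eta}\Big)^{2j}.$$

Take $T=(1+\varepsilon)2N/p$ and $j<N$. Since $\log\frac{p+\eta}{p-\eta}=2\eta/p+O(\eta^3)$, the bound is exponentially small in $N$ for small fixed $\eta$. As $\tilde S$ is bounded, so is the mean-square error from truncating $k_j$ at $T$. ∎

## Appendix C. Uniqueness of Laguerre sampling

**Sufficiency.** A common prefilter multiplies the sampled spectral density by a scalar function, which is log-integrable by admissibility. This multiplies the full and reduced innovation variances by the same constant. Alternating signs changes neither. Theorem 1(b) now applies.

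For necessity we proceed in four steps.

**Step 1: the scheme has a lag operator.** We have $\operatorname{cov}(y_j,x_k)=\int\phi_j\bar\phi_k\tilde S_{yx}$. By Lemma 1, we may take $\tilde S_{xx}=\tilde S_{yy}=1$ and any $\tilde S_{yx}\in\mathcal B$ of supremum norm less than one. Stationarity therefore forces $\phi_{j+1}\bar\phi_{k+1}=\phi_j\bar\phi_k$ almost everywhere. Hence $\phi_k=\phi_0\theta^{-k}$, where $|\theta|=1$ and $\theta(-\lambda)=\overline{\theta(\lambda)}$.

Regard $\lambda$ as a random variable with density proportional to $|\phi_0|^2$. The law of $\theta$ is then the normalised spectral measure of $(x_k)$ when $\tilde S_{xx}=1$. By admissibility it is equivalent to arc length. We view conditional expectations given $\theta$ as functions on the circle. For the rest of this appendix, $H^\infty$ refers to the disc.

**Step 2: a family of null processes.** Let $u_p=\operatorname{Re}\gamma_p=p^2/(p^2+\omega^2)$. For $0\le t<1$, take

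$$\tilde S_{xx}=1+tu_p,\qquad\tilde S_{yx}=\gamma_p\tilde S_{xx},\qquad\tilde S_{yy}=2\tilde S_{xx}.$$

By Lemma 1 this is a CTVAR with $Y\not\to X$. The regression of $y_0$ on all the $x_k$ has frequency response

$$\frac{\mathbb E[\gamma_p(1+tu_p)\mid\theta]}{\mathbb E[1+tu_p\mid\theta]}=\mathbb E[\gamma_p\mid\theta]+\frac{tc}{1+tm},\tag{10}$$

where $m=\mathbb E[u_p\mid\theta]$ and $c=\mathbb E[\gamma_pu_p\mid\theta]-m\,\mathbb E[\gamma_p\mid\theta]$.

Sampled non-causality makes $y_0$ orthogonal to the future innovations of $x$. Its regression therefore lies in the closed span of $x_0,x_{-1},\dots$. So (10) is an $H^2$ function divided by the outer spectral factor of $x$. Being bounded, it belongs to $H^\infty$.

Expanding in $t$ gives $cm^n\in H^\infty$ for all $n\ge0$. Hence $cf(m)\in H^\infty$ for every continuous $f$.

Suppose $m$ is not constant. Choose $f$ so that $f(m)$ is zero on one set of positive measure and non-zero on another. A non-zero $H^\infty$ function cannot vanish on a set of positive measure. Applying this first to $cf(m)$ and then to $c$, we get $c=0$. But $\operatorname{Re}c=\operatorname{var}(u_p\mid\theta)$, so $|\omega|$ is a function of $\theta$.

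**Step 3: $\theta$ determines the frequency.** Suppose instead that $m$ is constant for every $p$. By uniqueness of the Stieltjes transform, $|\omega|$ is then independent of $\theta$. This is impossible, because $\operatorname{Re}\theta$ is a non-constant function of $|\omega|$.

So $\theta$ determines $|\omega|$. It also determines the sign of $\omega$, since $\operatorname{Im}\theta$ is odd in $\omega$ and almost surely non-zero.

**Step 4: $\theta$ is a Möbius map.** By Step 3, and by (10) with $t=0$ and $p=1$,

$$\frac{1-\zeta}{1+\zeta}=2\gamma_1-1=J(\theta)$$

for an inner function $J$. Moreover $\theta$ is a measurable function of $J(\theta)$.

Compose $J$ with a disc automorphism to obtain $J_0$ with $J_0(0)=0$. The powers $J_0^n$, $n\in\mathbb Z$, are orthonormal for arc length, and they span the square-integrable functions of $J_0$. These include the identity function, which is orthogonal to $J_0^n$ for every $n\ne1$. Hence $J_0$ is a rotation.

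It follows that $\theta$ is a Möbius map from the half-plane onto the disc. Its conjugate symmetry forces $\theta=\pm(p-\zeta)/(p+\zeta)$ for some $p>0$. ∎

## Appendix D. Properties of $\mathcal I(r)$

In this and the remaining appendices, $\psi$ stands for $\varphi-\beta$ with $\beta\in\mathcal B_+$.

**(a)** For a non-negative bounded even $f$, rearrangement gives

$$\sup_{|E|\le r}\int_Ef=\sup_{w\in\mathcal W_r}\int wf.$$

Thus $\mathcal I(r)\ge\sup_w\inf_\beta\int w|\psi|^2$.

For the converse, restrict $\beta$ to the convex set on which $\psi(\infty)=0$. There $|\psi|^2\in L^1$, so $\int w|\psi|^2$ is weak-\* continuous and affine on the weak-\* compact convex set $\mathcal W_r$. It is also convex and $L^2$-continuous in $\psi$. The minimax theorem (Sion, 1958) allows the infimum and supremum to be exchanged, and the supremum is attained.

For fixed $w$, the restriction does not change the infimum. Indeed $\psi-\psi(\infty)(1-\gamma_p)$ vanishes at infinity and tends boundedly to $\psi$ as $p\to\infty$. This proves (5). Concavity and monotonicity follow from (5).

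**(b)** The bound $\mathcal I(r)\le s^2r$ is immediate. Let $H:L^2(0,\infty)\to L^2(-\infty,0)$ be the Hankel operator $Hv=1_{t<0}M_\varphi v$. The theorem of Nehari (1957) states that $\|H\|=\operatorname{dist}(\varphi,H^\infty)$. For continuous $\varphi$, continuous analytic approximants suffice (Garnett, 1981, Ch. IV). Symmetrising these and approximating them by rational functions gives $\|H\|=s$.

Given $0<\varepsilon<s$, choose real, smooth, compactly supported unit vectors $v,v'$ with $\langle v',Hv\rangle\ge s-\varepsilon$. The function $u=|\hat v\hat v'|$ is even and bounded, and $\int u\le1$. Since $\langle v',M_\beta v\rangle=0$, the Cauchy–Schwarz inequality gives

$$\int u|\psi|^2\ge\Big(\int u|\psi|\Big)^2\ge(s-\varepsilon)^2.$$

For small $r$ we have $ru\in\mathcal W_r$, so $\mathcal I(r)/r\to s^2$.

Causal invertible filters preserve pasts. Given the past of $X$, the past of $Y$ is therefore equivalent to observing $H$ applied to the future of $N_x$, plus independent white noise. For $v\in L^2(0,\infty)$, the prediction of $N_x(v)$ from the joint past thus has variance

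$$\langle Hv,(I+HH^*)^{-1}Hv\rangle.\tag{11}$$

Its supremum over unit vectors is $\varrho^2=s^2/(1+s^2)$.

**(c)** Take $\psi=\varphi_-$, which is non-zero almost everywhere. For a maximiser $w$ in (5),

$$\mathcal I(r)\le\int w|\varphi_-|^2<\|\varphi_-\|_2^2.$$

On the other hand $|\gamma_p|^2\in\mathcal W_{p/2}$, and $\gamma_p\beta$ is causal. Hence $\mathcal I(p/2)\ge\|(\gamma_p\varphi)_-\|_2^2$, which tends to $\|\varphi_-\|_2^2$ as $p\to\infty$.

Finally take $v=\sqrt{2p}\,e^{-pt}1_{t>0}$ in (11). The noise $N_x$ is obtained by applying $\Theta$ to the standardised joint innovations, and $M_\Theta^*v=\Theta(p)^{\mathsf T}v$ on $t>0$. By (9), the variance (11) therefore equals $1-e^{-F^L(\Delta)}$.

This variance lies between $\|Hv\|^2/(1+s^2)$ and $\|Hv\|^2$, and $\|Hv\|^2=\Delta\|(\gamma_p\varphi)_-\|_2^2$. Divide by $\Delta$, let $\Delta\to0$, and apply Theorem 1(c). ∎

## Appendix E. The upper bound for arbitrary samplers

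We use the following change of measure. Suppose that $Q$ is a null process, and that the log-likelihood ratio of the observations satisfies $\log(dQ/dP)\le TJ$ with $Q$-probability tending to one. Then every valid test has

$$P_{II}\ge e^{-TJ}(1-\alpha-o(1)).\tag{12}$$

Fix $\beta$, and obtain $Q$ from $P$ by replacing $\varphi$ with $\beta$, keeping $h_x$ and $h_y$. By Lemma 1, $Q$ is a non-causal CTVAR with the same $S_{xx}$. We allow the test to see the whole path of $X$.

Choose a real basis $v_1,\dots,v_N$ for the span of the source sampling functions, such that the $h_y\hat v_j$ are orthonormal. Here $N\le rT$. Given $X$, the source samples have identity covariance under both laws. Their conditional means differ by a centred Gaussian vector $a$, whose covariance $K$ satisfies

$$\|K\|\le\|\psi\|_\infty^2,\qquad\operatorname{tr}K=T\int w_T|\psi|^2,\qquad w_T=\frac{|h_y|^2}T\sum_j|\hat v_j|^2.$$

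Under $Q$ the log-likelihood ratio is $\frac12|a|^2+\langle a,\eta\rangle$, with $\eta$ standard normal and independent of $a$. Its mean is $\frac12\operatorname{tr}K$, and its variance is $\frac12\operatorname{tr}K^2+\operatorname{tr}K=O(T)$.

The function $w_T$ is even, and $\int w_T\le r$. We now bound it pointwise. On $\mathcal H_T$, the functional $v\mapsto\hat v(i\omega)$ is represented by

$$k_\omega(u)=e^{i\omega u}1_{[0,T]}(u)+\frac2{1+i\omega}\,e^u1_{u<0}.$$

The second term has bounded norm. Bessel's inequality and Fejér's theorem give, uniformly in $\omega$,

$$\sum_j|\hat v_j(i\omega)|^2\le\int\frac{|\hat k_\omega|^2}{|h_y|^2}=T\big(|h_y(i\omega)|^{-2}+o(1)\big),$$

because $|h_y|^{-2}$ is bounded and uniformly continuous. Thus $w_T\le1+o(1)$, uniformly over samplers, and

$$\operatorname{tr}K\le T(1+o(1))\sup_{w\in\mathcal W_r}\int w|\psi|^2.$$

Apply Chebyshev's inequality and (12), and take the infimum over $\beta$. This gives $\mathcal D(r)\le\mathcal D_0(r)\le\frac12\mathcal I(r)$. ∎

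## Appendix F. The exponent of a Fourier sampler

**Likelihood ratios.** For CTVAR laws $Q,Q'$, define

$$J(Q\|Q')=\frac12\int w\,\big[\operatorname{tr}Z-\log|Z|-2\big],\qquad Z=(\tilde S^{Q'})^{-1}\tilde S^Q.$$

We claim that, in $Q$-probability,

$$\frac1T\log\frac{dQ'}{dP}\ \longrightarrow\ J(Q\|P)-J(Q\|Q').\tag{13}$$

The normalised windowed exponentials $v$ used by the sampler are orthonormal. If $v$ has frequency $\lambda_j$ and $f$ is bounded and uniformly continuous, Fejér's theorem gives $\|M_fv-f(\lambda_j)v\|\to0$, uniformly in $v$.

In this basis, the covariance matrix $C_Q$ of the samples therefore differs from the block-diagonal matrix with blocks $\tilde S^Q(\lambda_j)$ by $o(\sqrt T)$ in Hilbert–Schmidt norm. The dimension is $O(T)$, so the difference is $o(T)$ in trace norm. The eigenvalues of both matrices stay in a fixed compact subset of $(0,\infty)$.

Under $Q$, the log-likelihood ratio in (13) has variance $O(T)$ and mean

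$$\tfrac12\big[\log|C_P|-\log|C_{Q'}|+\operatorname{tr}C_Q(C_P^{-1}-C_{Q'}^{-1})\big].$$

Replacing each matrix by its block-diagonal approximation changes this by $o(T)$. The step functions with values $\lfloor nw_j\rfloor/n$ converge to $w$ in $L^1$, and (13) follows.

**The optimal test.** Let $\mathcal N$ be either null class, and put $J_*=\inf_{Q\in\mathcal N}J(Q\|P)$. By (12), and (13) with $Q'=Q$, no valid test has exponent greater than $J_*$.

Given $J<J_*$, choose $Q_1,Q_2,\ldots\in\mathcal N$ whose normalised spectra are uniformly dense among those of $\mathcal N$. Declare causality when

$$\sum_{i\ge1}2^{-i}\,\frac{dQ_i}{dP}<e^{TJ}.$$

Markov's inequality gives $P_{II}\le e^{-TJ}$. For each $Q\in\mathcal N$, some $i$ satisfies $J(Q\|Q_i)<J_*-J$. By (13), the $i$th term alone exceeds $e^{TJ}$ with $Q$-probability tending to one. The test is therefore valid, and the supremum of the exponents is $J_*$.

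**Evaluation of $J_*$.** In the coordinates (3) belonging to $P$, a null process is specified by a target spectrum $u$, a residual source spectrum $v$, and a regression filter $\beta$. By Lemma 1, $u$ and $v$ range over all strictly positive elements of $\mathcal B$, and $\beta$ ranges over $\mathcal B_+$. Direct calculation gives

$$J(Q\|P)=\frac12\int w\,\big[u(1+|\psi|^2)+v-\log(uv)-2\big].$$

The best choice of $v$ is $1$. If the target spectrum is known, then $u=1$. Otherwise the best choice is $u=1/(1+|\psi|^2)$, which lies in $\mathcal B$. These choices give (6).

If $\int\log w/(1+\lambda^2)=-\infty$, Krein's theorem states that the functions $e^{-t\zeta}$, $t\ge0$, span $L^2(w)$ (Dym and McKean, 1976). Each is a bounded pointwise limit of elements of $\mathcal B_+$, and by symmetry real coefficients suffice to approximate $\varphi$. Both infima then vanish. This proves Proposition 2.

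Together with (5) and Appendix E, it also proves Theorem 3(a).

**Proof of Theorem 3(c).** If $r\Delta\le1$, then $w=r\Pi_p\in\mathcal W_r$. Given $\beta$, subtract from $Y$ the output of the causal filter $\beta h_y/h_x$ applied to $X$. This multiplies $\Psi L$ on the left by a causal unit lower-triangular matrix. It therefore leaves $\Theta$, and hence $F^L$, unchanged.

The new pair has squared coherence $|\psi|^2/(1+|\psi|^2)$. The total linear dependence of its Laguerre samples is thus $\int\Pi_p\log(1+|\psi|^2)$. By Geweke (1982), this is the sum of the two directed causalities and the instantaneous causality, all of which are non-negative. So it is at least $F^L(\Delta)$, and (6) gives the result. ∎

## Appendix G. Unknown target spectrum

We must compare the two expressions in (6). The logarithm charges little for a null which is enormous on a set of small weight. The following lemma supplies a modest additional allocation which controls all such nulls at once. Write $\ell=\log(1+|\psi|^2)$.

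**Lemma 2.** *Suppose that $s\le1$, $G\in H^1\cap H^\infty$ and $\varepsilon>0$. There is an even function $m$ with $0\le m\le\|G\|_\infty$ and $\int m\le4\|G\|_1$ such that, for every $\beta\in\mathcal B_+$,*

$$\Big|\int G\varphi\Big|\le\int|G|\sqrt\ell+98\int m\,\ell+\varepsilon.\tag{14}$$

*Proof.* We may assume $G\not\equiv0$. Fix $\psi_0\in\varphi-\mathcal B_+$ with $|\psi_0|\le2$. Put

$$\delta=\psi_0-\psi\in\mathcal B_+,\qquad\chi=\delta\,1_{|\delta|<6}.$$

Functions in $H^1$ have integral zero, so

$$\int G\varphi=\int G\psi_0=\int G(\psi_0-\chi)+\int G\chi.\tag{15}$$

Where $|\delta|<6$, we have $\psi_0-\chi=\psi$ and $|\psi|<8$. Elsewhere $|\psi_0-\chi|\le2\le|\psi|$. Since $e^x-1\le x+4x^2$ for $0\le x\le\log65$, it follows that

$$|\psi_0-\chi|\le\min(|\psi|,8)\le\sqrt\ell+2\ell.\tag{16}$$

It remains to bound $\int G\chi$.

*The weight.* Start a planar Brownian motion $Z_t$ at $y+2\pi i\lambda$, with $y>0$, and stop it at the time $\sigma$ when it reaches the imaginary axis. Let $\mathbf P$ and $\mathbf E$ denote probability and expectation, integrated over the starting point with respect to $d\lambda$. By translation invariance, the exit point is also distributed according to $d\lambda$. Boundary functions inside $\mathbf E$ are evaluated at that point.

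The processes $G_t=G(Z_t)$ and $\delta_t=\delta(Z_t)$ are bounded continuous martingales. Put $G^*=\sup_t|G_t|$. Doob's $L^2$ inequality for the submartingale $|G_t|^{1/2}$ gives $\mathbf EG^*\le4\|G\|_1$.

Let $m$ be the conditional expectation of $G^*$ given the exit point. Then $|G|\le m\le\|G\|_\infty$ and $\int m\le4\|G\|_1$. Since $G$ is integrable with mean zero, its Poisson integral satisfies $\mathbf E|G_0|\to0$ as $y\to\infty$. Fix $y$ such that $6\,\mathbf E|G_0|\le\varepsilon$. Neither $y$ nor $m$ depends on $\beta$.

*Decomposition of $G$.* For $j\in\mathbb Z$, define

$$\sigma_j=\sigma\wedge\inf\{t:|G_t|\ge2^j\},\qquad\Omega_j=\{\sigma_j<\sigma\},\qquad D_j=G_{\sigma_{j+1}}-G_{\sigma_j}.$$

Then

$$G_\sigma=G_0+\sum_jD_j,\qquad|D_j|\le2^{j+2}1_{\Omega_j},\qquad\sum_j2^j1_{\Omega_j}\le2G^*.$$

*Stopping $\delta$.* Put

$$\eta_j=\sigma\wedge\inf\{t\ge\sigma_j:|\delta_t|\ge6\},\qquad\chi_j=\delta_{\eta_j}1\{|\delta_{\sigma_j}|<6\}.$$

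By continuity, $|\chi_j|\le6$. Both $G$ and $\delta$ are analytic, so their martingales have zero bilinear bracket. Consequently

$$(G_{t\wedge\sigma_{j+1}}-G_{t\wedge\sigma_j})\,\delta_{t\wedge\eta_j}$$

is a bounded martingale, and it vanishes at time $\sigma_j$. The indicator in $\chi_j$ is known at that time, so $\mathbf E[D_j\chi_j]=0$.

On $\Omega_j$ we have $\chi_j=\chi$, except on the event $E_j=\Omega_j\cap\{|\delta_{\eta_j}|\ge6\}$. The function $\log^+(|\delta|/3)$ is subharmonic. On the boundary it is at most $\log^+|\psi|\le\ell/2$, because $|\delta|\le|\psi|+2$. Optional stopping gives

$$\mathbf P(E_j)\log2\le\tfrac12\,\mathbf E[1_{\Omega_j}\ell],$$

and hence $\mathbf P(E_j)\le\mathbf E[1_{\Omega_j}\ell]$. Since $|\chi-\chi_j|\le12$,

$$\Big|\int G\chi\Big|\le\varepsilon+\sum_j12\cdot2^{j+2}\,\mathbf P(E_j)\le\varepsilon+96\,\mathbf E[G^*\ell]=\varepsilon+96\int m\ell.$$

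Combining this with (15), (16) and $|G|\le m$ proves (14). As $\ell$ is even, $m$ may be replaced by its even part. ∎

**Proof of Theorem 3(b).** Suppose first that $s\le1$, and write $\mathcal I=\mathcal I(r)$. Let $w$ be a maximiser in (5). Let $\psi_w$ be the residual of $\varphi$ after orthogonal projection onto the closure of $\mathcal B_+$ in $L^2(w)$. All the inner products involved are real, by conjugate symmetry.

Put $G=w\bar\psi_w$. Then

$$\int G\varphi=\int w|\psi_w|^2=\mathcal I,\qquad\|G\|_2^2\le\mathcal I,\qquad\|G\|_1\le\sqrt{r\mathcal I}\le rs.$$

Also $\int G\beta=0$ for every $\beta\in\mathcal B_+$. The inverse transform of $G$ therefore vanishes on $t<0$, so $G\in H^1\cap H^2$.

We truncate $G$ at the level $\Lambda=s+\sqrt s$. Let $f\in H^2$ have boundary real part $\log^+(|G|/\Lambda)$, and put $G_\Lambda=Ge^{-f}$. Then $G_\Lambda\in H^1\cap H^\infty$ and $|G_\Lambda|\le\min(|G|,\Lambda)$ on the axis. Since $\operatorname{Re}f\ge0$ and $\log^+x\le x/e$,

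$$\|1-e^{-f}\|_2\le\|f\|_2=\sqrt2\,\|\operatorname{Re}f\|_2\le\|G\|_2/\Lambda.$$

Hence $\|G-G_\Lambda\|_1\le\mathcal I/\Lambda$. The function $G-G_\Lambda$ annihilates $\mathcal B_+$, so

$$\Big|\int G_\Lambda\varphi\Big|\ge\mathcal I-\frac{s\mathcal I}\Lambda=\kappa\mathcal I,\qquad\kappa=\frac1{1+\sqrt s}.$$

Apply Lemma 2 to $G_\Lambda$, and use

$$\int|G_\Lambda|\sqrt\ell\le\Big(\mathcal I\int w\ell\Big)^{1/2}\le\frac{\kappa\mathcal I}2+\frac1{2\kappa}\int w\ell.$$

For every $\beta$ we obtain

$$\kappa^2\mathcal I\le\int(w+196\,m)\,\ell+2\varepsilon.$$

Here $m\le\Lambda\le2\sqrt s$ and $\int m\le4rs\le4r\sqrt s$. Thus $(w+196\,m)/(1+784\sqrt s)$ belongs to $\mathcal W_r$. Letting $\varepsilon\to0$,

$$\sup_{w'\in\mathcal W_r}\ \inf_\beta\int w'\ell\ \ge\ \frac{\mathcal I}{(1+\sqrt s)^2(1+784\sqrt s)}\ \ge\ \frac{\mathcal I}{1+3139\sqrt s}.\tag{17}$$

If $s>1$, apply (17) to $\varphi/s$ and use $\log(1+|\psi|^2)\ge\log(1+|\psi/s|^2)$. This gives the lower bound $\mathcal I/(3140\,s^2)$. Proposition 2 and Appendix E now complete the proof, with $C=3140$. ∎

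## Appendix H. Optimal allocation for the minimal CTVAR

For the process of Section 5,

$$\frac{S_{yx}}{S_{xx}}=\frac{c\,e^{\tau\zeta}(a+\zeta)}{k^2-\zeta^2},\qquad h_x=\frac{(1+\zeta)(k+\zeta)}{(a+\zeta)(b+\zeta)},\qquad h_y=\frac{1+\zeta}{k+\zeta}.$$

Hence $\varphi=c/[(b+\zeta)\vartheta]$.

By (7), the numerator of $q$ vanishes at $\pm i\nu$. Its derivative at $i\nu$ is

$$1+(b+i\nu)\Big(\tau+\frac{2k}{k^2+\nu^2}\Big)\ne0.$$

Thus $q\in H^2\cap H^\infty$ and $q(\pm i\nu)\ne0$.

We next show that $q$ has no zero in the closed half-plane. For $0\le t\le\mu$, the zeros of $b+\zeta+t\vartheta$ in that half-plane lie in a bounded set. A zero at $i\omega$ requires $b^2+\omega^2=t^2$. It also requires the left side of (7), evaluated at $\omega$, to be an odd multiple of $\pi$. That expression is odd and strictly increasing, so both conditions hold only when $t=\mu$ and $\omega=\pm\nu$.

There are no zeros when $t=0$, and hence none for $t<\mu$. By Hurwitz's theorem there are none in the open half-plane when $t=\mu$.

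Since $(b+\zeta)q\to1$ at infinity, the function $\beta_0=c/[\mu(b+\zeta)q]$ is a uniform limit of elements of $\mathcal B_+$. On the axis $\bar\vartheta=1/\vartheta$, and expansion gives

$$\varphi q=\frac c\mu\Big(\bar q+\frac1{b+\zeta}\Big).$$

It follows that $|\varphi-\beta_0|\equiv c/\mu$, so $\mathcal I(r)\le rc^2/\mu^2$.

The same identity gives $\int q^2\psi=(c/\mu)\|q\|_2^2$ for every $\beta$, because $q^2\beta$ and $q/(b+\zeta)$ lie in $H^1$. For $r\le r_0$, the function $w=r|q|^2/\|q\|_2^2$ belongs to $\mathcal W_r$. The Cauchy–Schwarz inequality then gives $\int w|\psi|^2\ge rc^2/\mu^2$. With (5) and Theorem 3(a), this proves (8). ∎
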